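\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Limit periodic beliefs, and long-term values without averaging in Markov Decision Processes and Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov Decision Process with partial observation (POMDP) on a finite set $K$, let $R_n$ be the set of distributions of beliefs that the decision maker can induce at date $n$. Renault and Venel introduced a distance $d_*$ for which these sets evolve in a non expansive way, and deduced that values converge when payoffs are averaged over time. We study what happens without averaging. With finitely many actions, $R_n$ converges along every sequence of dates which tends to infinity and is eventually constant modulo each integer. This is optimal. In an example with seven states, $R_n$ converges along no other sequence tending to infinity, and the best expectation of a certain polynomial of the belief at date $n$ is an explicit function of the least prime factor of $n$. With one action the asymptotic period divides $\lcm(1,\dots,|K|)$, while a compact set of actions can produce any irrational rotation. In the last part we show that the usual values, in POMDPs with arbitrary actions and signals and in repeated games with an informed controller, are asymptotically periodic in the date at which payoffs start, with a period depending only on $|K|$.
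\end{abstract}

\section{Introduction}

A finite Markov chain obeys two limit theorems. The Ces\`aro means of its laws converge, and the laws themselves converge along the residue classes of some integer. The second theorem survives when the chain is controlled by a decision maker who sees the state (Schweitzer and Federgruen 1977, Akian and Gaubert 2003). It also holds for stochastic games with a terminal payoff, because bounded orbits of sup-norm non expansive maps of $\R^K$ are asymptotically periodic (Nussbaum 1990, Sine 1990).

Under partial observation the state variable is a belief in $X=\Delta(K)$, and the first theorem is well understood. The uniform value exists in POMDPs (Rosenberg, Solan and Vieille 2002, Renault 2011) and in repeated games with an informed controller (Renault 2012). In finite POMDPs it can be approached with pure strategies (Venel and Ziliotto 2016) and with finite memory (Chatterjee, Saona and Ziliotto 2022). Renault and Venel (2012) constructed a distance $d_*$ on $\Delta(X)$ which makes Bayesian updating non expansive. They obtained the convergence of the values for all weights $\theta$ on the stages as $\sum_t|\theta_{t+1}-\theta_t|$ tends to $0$. The counterparts of the second theorem that we know of concern the filter of an uncontrolled chain under an ergodicity condition (Kochman and Reeds 2006, Chigansky and van Handel 2010, Kaijser 2011). An example of Kesten, reported by Kaijser, shows that the filter of an aperiodic chain can be periodic.

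Renault and Venel place POMDPs among compact non expansive systems, and they illustrate these systems by a cycle of length two and by an irrational rotation of the circle. Averaging erases the difference between the two examples. We ask which of them describes the beliefs of a POMDP: \emph{how much can the set of attainable distributions of beliefs remember about the date?}

For finite POMDPs the answer lies strictly between the two. Asymptotically the attainable set depends only on the residues of the date modulo the integers, so there is no irrational rotation (Theorem \ref{main}). But a single POMDP with seven states remembers all these residues (Theorem \ref{prime}). The reason is that a decision maker who wants to \emph{avoid} learning may have to repeat forever a cycle whose length he chose at the start. Without control the period divides $\lcm(1,\dots,|K|)$, exactly as for an observed chain (Theorem \ref{hmm}). With a compact set of actions irrational rotations do occur (Theorem \ref{rot}). Finally, convex payoffs see only a bounded period, and so do concave payoffs when the dynamics preserves concavity (Theorem \ref{convex}). This gives the second limit theorem for the values of POMDPs and of repeated games with an informed controller. No ergodicity assumption is made anywhere.

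Several ingredients have earlier sources. The proofs split the states into blocks which do not mix. This goes back to Blackwell (1945) for non homogeneous chains (see Sonin 2008), and is close to the super-supports of Chatterjee, Saona and Ziliotto. The linear space used to compare laws of signals is that of Blackwell and Koopmans (1957). Our finite example compares the lengths of consecutive runs of an action, in the spirit of the automata of Freivalds (1981), and our compact example rests on the phenomenon discovered by Whitney (1935).

Section 2 defines the attainable sets and reduces the question to the study of an isometry. Section 3 contains the results on attainable sets. Section 4 treats the values of POMDPs and games.

\section{Attainable distributions of beliefs}

\subsection{The model}

A POMDP is given by a finite set of states $K$, non empty sets of actions $A$ and signals $S$, and a transition $q$ from $K\times A$ to the probabilities with finite support on $K\times S$. It is \emph{finite} if $A$ and $S$ are finite. The state $k_0$ has law $p\in X=\Delta(K)$. At each stage the decision maker chooses an action, the next state and a signal are drawn according to $q$, and he observes only the signal. We write $p_n$ for the law of $k_n$ given the first $n$ signals and actions.

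Measures on $K$ are row vectors, with the $\ell^1$ norm $\|\cdot\|$. Put $M^a_s(k,k')=q(k,a)(k',s)$. For each $a$ the matrix $\sum_sM^a_s$ is stochastic, so
\begin{equation}\label{contr}
\sum_s\|xM^a_s\|\le\|x\|\qquad(x\in\R^K).
\end{equation}
A pure strategy is a map $\sigma$ from words on $S$ to $A$. For $w=s_1\dots s_n$ let
$$M^\sigma_w=M^{\sigma(\emptyset)}_{s_1}M^{\sigma(s_1)}_{s_2}\cdots M^{\sigma(s_1\dots s_{n-1})}_{s_n}.$$
The word $w$ has probability $\|pM^\sigma_w\|$ and leads to the belief $pM^\sigma_w/\|pM^\sigma_w\|$.

\begin{defi}
The \emph{attainable set} $R_n(p)\subset\Delta(X)$ is the closed convex hull of the laws of $p_n$ under all pure strategies.
\end{defi}

Every function on $X$ is extended to $\R^K_+$ by positive homogeneity. Following Renault and Venel (2012), let
$$D_1=\{f:\ |f(x)-f(y)|\le\|x-y\|\ \text{ for all }x,y\in\R^K_+\},$$
$$d_*(u,v)=\sup_{f\in D_1}\big(u(f)-v(f)\big).$$
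They prove that $d_*$ is a distance which metrizes the weak-* topology of $\Delta(X)$. Compact subsets of $\Delta(X)$ are endowed with the associated Hausdorff distance $d_H$. The set $D_1$ is convex, and compact for the uniform norm $\|\cdot\|_\infty$ on $X$.

Define
$$Tf(x)=\sup_{a\in A}\sum_sf(xM^a_s).$$
The operator $T$ is non expansive for $\|\cdot\|_\infty$, and it maps $D_1$ into itself by \eqref{contr}. By dynamic programming,
$$T^nf(p)=\sup_\sigma\sum_{w\in S^n}f(pM^\sigma_w)=\max_{u\in R_n(p)}u(f).$$
Since $D_1$ and the attainable sets are convex and compact, the minmax theorem gives
\begin{equation}\label{haus}
d_H\big(R_n(p),R_{n'}(p)\big)=\sup_{f\in D_1}|T^nf(p)-T^{n'}f(p)|.
\end{equation}

\subsection{The limit dynamics}

\begin{lem}\label{iso}
Let $C$ be a non empty closed subset of $D_1$ with $TC\subset C$, and let $\Omega=\bigcap_nT^nC$. Then $T$ is an isometry of $\Omega$ onto itself. Moreover there is a sequence $\varepsilon_n\to0$ such that, for all $f\in C$ and $n,m\ge0$,
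$$\|T^{n+m}f-T^nf\|_\infty\le2\varepsilon_n+\sup_{\varphi\in\Omega}\|T^m\varphi-\varphi\|_\infty .$$
\end{lem}

\begin{proof}
The compact sets $T^nC$ decrease to $\Omega$. Hence $T\Omega=\Omega$, and $\varepsilon_n=\sup_{f\in C}\dist(T^nf,\Omega)$ tends to $0$. A non expansive map of a compact metric space onto itself is an isometry (Freudenthal and Hurewicz 1936). For the inequality, compare $T^nf$ with a nearest point of $\Omega$.
\end{proof}

In particular $T^h\varphi\in\Omega$ is defined for all $\varphi\in\Omega$ and $h\in\Z$.

\section{Long-term behavior of the attainable sets}

\subsection{Results and examples}

\begin{defi}
A sequence $(r_n)$ in a compact metric space is \emph{asymptotically periodic} if, for some $N\geq 1$, it converges along each residue class modulo $N$. It is \emph{asymptotically limit periodic} if for each $\varepsilon>0$ there are $N$ and $n_0$ such that $r_n$ and $r_{n'}$ are $\varepsilon$-close whenever $n,n'\ge n_0$ and $n\equiv n'\pmod N$.

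A sequence of dates $n_j\to\infty$ \emph{converges in $\hat\Z$} if it is eventually constant modulo each positive integer.
\end{defi}

Our main result is the following.

\begin{thm}\label{main}
In a finite POMDP, $(R_n(p))_n$ is asymptotically limit periodic, with $N$ and $n_0$ independent of $p$. In particular, if $n_j\to\infty$ converges in $\hat\Z$, then $R_{n_j}(p)$ converges uniformly in $p$.
\end{thm}

For instance $T^{n!}f$ converges uniformly for every continuous $f$, since multiples of elements of $D_1$ are dense among continuous functions. Here $T^nf(p)$ is the value of the problem with payoff $f(p_n)$; payoffs depending on the belief are studied by Araya-L\'opez et al.\ (2010). The next example shows that no fixed period can be found.

\begin{exa}\label{seven}
The states are $*,\mathsf e_0,\mathsf e_1,\mathsf c_0,\mathsf c_1,\mathsf m_0,\mathsf m_1$, where the letters stand for entry, counter and memory. The signals are $0$ and $1$. The state $*$ is absorbing, and $p_0=\frac12\delta_*+\frac12\delta_{\mathsf e_1}$. There are two actions.

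\emph{Wait.} The signal is $0$. With probability $1/2$, the state $\mathsf e_1$ becomes $\mathsf e_0$ and the state $\mathsf c_1$ becomes $\mathsf c_0$. Otherwise the state does not move.

\emph{Test.} The signal is $j$ in state $\mathsf m_j$, it is $1-j$ in state $\mathsf c_j$, and it is a fair coin in the other states. Independently, each of $\mathsf e_j,\mathsf c_j,\mathsf m_j$ moves to $\mathsf m_j$ or to $\mathsf c_1$ with equal probabilities.
\end{exa}

\begin{thm}\label{prime}
Consider Example \ref{seven}.

1) Let $f(p)=\big(p(\mathsf m_0)p(\mathsf m_1)\big)^2-p(\mathsf c_0)-512\big(p(*)-\frac12\big)^2$ for $p\in X$. For every $n\ge2$,
$$T^nf(p_0)=4^{-d-3}\,(1-2^{1-d})^2,\quad\text{where $d$ is the least prime factor of $n$.}$$

2) If $n_j\to\infty$, then $R_{n_j}(p_0)$ converges if and only if $(n_j)$ converges in $\hat\Z$.
\end{thm}

The sequence in 1) is not asymptotically periodic. Indeed the class of $1$ modulo $N$ contains infinitely many multiples of any given prime not dividing $N$. It also contains the numbers $1+N\,j!$, along which the sequence tends to $0$.

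The last two results describe the cases of one action and of infinitely many.

\begin{thm}\label{hmm}
In a finite POMDP with one action, that is, for a hidden Markov chain, the law of $p_n$ converges along each residue class modulo $\lcm(1,\dots,|K|)$, uniformly in the initial belief.
\end{thm}

Deterministic cycles of lengths $1,\dots,|K|$ show that no smaller modulus works for all chains on $K$.

\begin{thm}\label{rot}
For each $\alpha\in\R/\Z$ there are a POMDP with five states, four signals, a compact metric set of actions and continuous transitions, and a belief $p_0$, with the following property: if $n_j\to\infty$ and $R_{n_j}(p_0)$ converges, then $n_j\alpha$ converges in $\R/\Z$.
\end{thm}

For irrational $\alpha$ there are positive multiples $n_j$ of $j!$ such that $n_j\alpha$ does not converge. So Theorem \ref{main} fails for compact action sets, and it cannot be deduced from non expansiveness for $d_*$ alone.

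\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Apply Lemma \ref{iso} with $C=D_1$. By \eqref{haus} it suffices to find, for each $\varepsilon>0$, an integer $N$ such that $\sup_\Omega\|T^m\varphi-\varphi\|_\infty\le\varepsilon$ for all positive multiples $m$ of $N$. Suppose this is impossible. By Ascoli's theorem there are integers $m_j$, with $j!$ dividing $m_j$, such that $T^{m_j}$ converges uniformly on $\Omega$ to an isometry $U\ne\mathrm{id}$. It commutes with $T$. We will prove that
\begin{equation}\label{goal}
\Delta:=\max_{\varphi\in\Omega,\ p\in X}\big(\varphi(p)-U\varphi(p)\big)=0 .
\end{equation}
This gives a contradiction. Indeed each sequence $(U^n\varphi)_n$ is then nondecreasing in the compact set $\Omega$, so it converges, and $\|U\varphi-\varphi\|_\infty=\|U^{n+1}\varphi-U^n\varphi\|_\infty$ must be $0$.

We use three auxiliary Markov chains. The set of pure strategies is compact and metrizable for the product topology. For $l\in\{0,1,2\}$ let $Y_l$ be the compact set of tuples
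$$y=(\varphi,\sigma,p,x_1,\dots,x_l),$$
where $\varphi\in\Omega$, $\sigma$ is a pure strategy, $p\in X$ and $0\le x_i\le p$. If $w\in S^n$ and $pM^\sigma_w\neq0$, the corresponding \emph{descendant} of $y$ is
$$y\cdot w=\Big(T^{-n}\varphi,\ \sigma(w\,\cdot),\ \frac{pM^\sigma_w}{\|pM^\sigma_w\|},\ \Big(\frac{x_iM^\sigma_w}{\|pM^\sigma_w\|}\Big)_{i\le l}\Big).$$
The map $y\mapsto y\cdot w$ is continuous on its domain, which is open. Hence the Markov operator
$$Q\Phi(y)=\sum_{s}\|pM^\sigma_s\|\,\Phi(y\cdot s)$$
preserves continuity. Here and below, sums are restricted to words of positive probability. A function is \emph{excessive} if $Q\Phi\le\Phi$. A set is \emph{stable} if it is non empty, closed, and contains the descendants of its points. By Zorn's lemma every stable set contains a \emph{minimal} stable set.

\begin{lem}\label{minimal}
1) A continuous excessive function on a minimal set is constant.

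2) Let $O$ be a non empty relatively open subset of a minimal set $F$. Every $y\in F$ has a descendant $y\cdot w\in O$ with $w$ non empty.

3) Let $\chi\ge0$ be continuous and excessive on a stable set. If $\chi$ vanishes on all its minimal subsets, then $Q^n\chi\to0$ pointwise.
\end{lem}

\begin{proof}
1) The set of minimizers is stable.

2) The points of $F$ with no descendant in $O$ form a closed set which contains its descendants and misses $O$. So it is empty. Apply this to a point $y\cdot s$.

3) The sequence $Q^n\chi$ decreases to an upper semicontinuous $\chi_\infty\ge0$ with $Q\chi_\infty=\chi_\infty$. The set of maximizers of $\chi_\infty$ is stable. It contains a minimal set, on which $\chi_\infty\le\chi=0$.
\end{proof}

The proof of \eqref{goal} has five steps.

\medskip\noindent{\bf Step 1: a stable set of maximizers.}
Let $(\varphi,p)$ achieve $\Delta$, put $\psi=T^{-1}\varphi$, and choose $a$ with $\varphi(p)=\sum_s\psi(pM^a_s)$. Since $U\varphi=TU\psi$,
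$$\Delta\le\sum_s(\psi-U\psi)(pM^a_s)\le\sum_s\Delta\|pM^a_s\|=\Delta .$$
So $\psi$, together with any posterior of positive probability, again achieves $\Delta$. Iterating, we obtain a point of the set
$$E=\big\{(\varphi,\sigma,p):\ (T^{-n}\varphi-UT^{-n}\varphi)(pM^\sigma_w)=\Delta\|pM^\sigma_w\|\ \ \forall n\ge0,\ \forall w\in S^n\big\}.$$
Thus $E$ is a stable subset of $Y_0$.

\medskip\noindent{\bf Step 2: blocks about which nothing is learnt.}
For $y=(\varphi,\sigma,p,x)\in Y_1$, call $u(k)=x(k)/p(k)\in[0,1]$ the \emph{label} of $k\in\supp p$. The law of the label, $\lambda(y)=\sum_kp(k)\delta_{u(k)}$, is continuous in $y$. The label of $k'$ at $y\cdot s$ is the average of the labels $u(k)$ with weights proportional to $p(k)M^\sigma_s(k,k')$. By Jensen's inequality, $y\mapsto\int g\,d\lambda(y)$ is excessive for each continuous convex $g$ on $[0,1]$.

Let $F\subset Y_1$ be minimal. By Lemma \ref{minimal} these integrals are constant on $F$, and hence so is $\lambda$. Write $\lambda=\sum_{i=1}^r\lambda_i\delta_{u_i}$ with distinct $u_i$ and positive $\lambda_i$; here $r=r(F)\le|K|$. For $y\in F$ define the \emph{blocks} and the conditional beliefs
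$$B_i(y)=\{k\in\supp p:\ u(k)=u_i\},\qquad p^i(y)=\lambda_i^{-1}\,p\,\mathbf 1_{B_i(y)}\in X .$$
Then $p=\sum_i\lambda_ip^i(y)$. The maps $p^i$ are continuous on $F$, because $\lambda_ip^i(y)(k)=p(k)g_i(u(k))$ for any continuous $g_i$ equal to $1$ at $u_i$ and to $0$ at the other labels.

On $F$, Jensen's inequality is an equality for $g(u)=u^2$. So $p(k)M^\sigma_s(k,k')>0$ implies that $k$ at $y$ and $k'$ at $y\cdot s$ have the same label. It follows that $\lambda_ip^i(y)M^\sigma_s$ is the restriction of $pM^\sigma_s$ to $B_i(y\cdot s)$. By induction,
\begin{equation}\label{nolearn}
p^i(y)M^\sigma_w=\|pM^\sigma_w\|\;p^i(y\cdot w),
\end{equation}
the left side being zero when $pM^\sigma_w=0$. In particular, under $\sigma$ the law of the signals is the same for all the $p^i(y)$.

\medskip\noindent{\bf Step 3: the initial law is forgotten inside each block.}
Some minimal subset of $Y_1$ projects into $E$, since $E\times\{0\}$ is stable. From now on, $F$ is such a set with $r=r(F)$ as large as possible. We claim that if $y=(\varphi,\sigma,p,x)\in F$ and $\pi\in X$ is supported in $B_i(y)$, then
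\begin{equation}\label{forget}
\sum_{w\in S^n}\Big\|\,\pi M^\sigma_w-\|\pi M^\sigma_w\|\,p^i(y\cdot w)\Big\|\longrightarrow0 .
\end{equation}

On the stable set $\{(y,x'):y\in F,\ 0\le x'\le p\}\subset Y_2$, put
$$\chi(y,x')=\min_{\xi\in[0,1]^r}\Big\|x'-\sum_j\xi_jp^j(y)\Big\| .$$
This function is continuous. It is excessive, as one sees by keeping the same $\xi$ at all descendants and using \eqref{nolearn} and \eqref{contr}.

Let $(y,x')$ belong to a minimal subset $F'$, and let $u'=x'/p$. For $t\in[0,1]$, the map which replaces $(x,x')$ by $(1-t)x+tx'$ is continuous and commutes with descendants. So it sends $F'$ onto a minimal subset of $Y_1$, which projects into $E$. For all but finitely many $t$, the number of labels of the image of $(y,x')$ equals the number of distinct pairs $(u(k),u'(k))$, $k\in\supp p$. By the choice of $F$ there are at most $r$ such pairs. Hence $u'$ is constant on each block, and $\chi(y,x')=0$. Lemma \ref{minimal} now gives $Q^n\chi\to0$.

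Take for $x'$ a small positive multiple of $\pi$. We find that the distances from $\pi M^\sigma_w$ to the span of $p^1(y\cdot w),\dots,p^r(y\cdot w)$, summed over $w\in S^n$, tend to $0$. By \eqref{nolearn}, $\pi M^\sigma_w$ is supported in $B_i(y\cdot w)$, so the span can be replaced by the line $\R p^i(y\cdot w)$. Finally $\big\|v-\|v\|\pi'\big\|\le2\dist(v,\R\pi')$ for all $v\ge0$ and $\pi'\in X$. This proves \eqref{forget}.

\medskip\noindent{\bf Step 4: two points of the same type.}
Let $V(\sigma)\subset\R^K$ be the span of the columns $M^\sigma_w\mathbf 1$, over all words $w$. Two beliefs give the same law of signals under $\sigma$ if and only if their difference annihilates $V(\sigma)$.

Choose a point of $F$ at which $\dim V(\sigma)$ is maximal. At this point, finitely many words suffice to span $V(\sigma)$. \emph{Because $A$ is finite}, the matrices $M^\sigma_w$ of these words are locally constant in $\sigma$. So $V$ is constant on a non empty relatively open set $O\subset F$.

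By Lemma \ref{minimal} there is an infinite sequence in $O$ of which each term descends from the previous one by a non empty word. There are finitely many possible lists of blocks. We thus obtain $y=(\varphi,\sigma,p,x)\in F$, and a descendant $\tilde y=(T^{-\ell}\varphi,\tilde\sigma,\tilde p,\tilde x)$ by a word of length $\ell\ge1$, such that
\begin{equation}\label{type}
V(\sigma)=V(\tilde\sigma)\quad\text{and}\quad B_i(y)=B_i(\tilde y)\ \text{ for all }i.
\end{equation}

\medskip\noindent{\bf Step 5: exchanging the strategies.}
For each $h\in\Z$, the function $(\varphi,\sigma,p,x)\mapsto T^h\varphi(p)$ is continuous and excessive. So it equals a constant $c(h)$ on $F$. We show that \eqref{type} implies $c(h+\ell)=c(h)$ for all $h$.

By \eqref{nolearn} at $\tilde y$, the vector $p^i(\tilde y)-\tilde p$ annihilates $V(\tilde\sigma)=V(\sigma)$. Hence $\|p^i(\tilde y)M^\sigma_w\|=\|\tilde pM^\sigma_w\|$ for all $i$ and $w$. Apply \eqref{forget} at $y$ with $\pi=p^i(\tilde y)$, multiply by $\lambda_i$ and sum over $i$. Writing $p_w$ for the belief of $y\cdot w$, we get
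$$\eta_n:=\sum_{w\in S^n}\Big\|\,\tilde pM^\sigma_w-\|\tilde pM^\sigma_w\|\,p_w\Big\|\longrightarrow0 .$$
The same words have positive probability under $p$ and $\tilde p$, as these beliefs have the same support. Since $T^{h-n}\varphi\in D_1$ and $T^{h-n}\varphi(p_w)=c(h)$,
$$c(h+\ell)=T^h\varphi(\tilde p)\ge\sum_{w\in S^n}T^{h-n}\varphi(\tilde pM^\sigma_w)\ge c(h)-\eta_n .$$
So $c(h+\ell)\ge c(h)$. Exchanging $y$ and $\tilde y$ gives $c(h-\ell)\ge c(h)$. Thus $c$ has period $\ell$.

Now $\ell$ divides $m_j$ for large $j$, and $F$ projects into $E$. Therefore $\Delta=c(0)-\lim_jc(m_j)=0$, which is \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{prime}}

Fix a pure strategy and a date $n$. The process $\omega_t=1-p_t(*)$ is a martingale starting at $1/2$. Put $\mu=\max_{t\le n}|\omega_t-\frac12|$. By Doob's inequality,
\begin{equation}\label{doob}
\E\mu^2\le4\,\E(\omega_n-\tfrac12)^2 .
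\end{equation}
From the first test on, the belief has the form
$$[\omega,x,y]=(1-\omega)\delta_*+\frac\omega2\Big(x\delta_{\mathsf m_1}+(1-x)\delta_{\mathsf m_0}+y\delta_{\mathsf c_1}+(1-y)\delta_{\mathsf c_0}\Big)$$
with $x,y\in(0,1]$. Call \emph{run of length $d$} a sequence of $d-1$ waits followed by a test. Bayes' rule gives the following.
\begin{itemize}
\item A first run of length $d$ leads to $[\frac12,2^{1-d},1]$.
\item A later wait replaces $y$ by $y/2$.
\item At a later test, put $b=x-y$. Signal $1$ multiplies the odds $\omega/(1-\omega)$ by $1+b$ and replaces $x$ by $x'=x/(1+b)$. Signal $0$ multiplies them by $1-b$ and replaces $x$ by $x'=y/(1-b)$. In both cases $y$ is reset to $1$.
\end{itemize}
In the two cases $x'-y$ equals $b(1-x')$ and $bx'$ respectively, so $|x'-y|\le|b|$. If all runs have length $d$, then $b=0$ at every test after the first, and each run ends at $[\frac12,2^{1-d},1]$.

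\begin{lem}\label{runs}
Consider a history of $n$ stages with positive probability and with $\mu\le1/100$. If its completed runs do not all have the same length, then its final belief satisfies $x\le45\mu$.
\end{lem}

\begin{proof}
The odds remain between $\frac{1-2\mu}{1+2\mu}$ and its inverse. So at each test after the first,
$$|b|\le\Big(\frac{1+2\mu}{1-2\mu}\Big)^2-1\le9\mu .$$
Let $d_1,\dots,d_r$ be the lengths of the runs, let $y_i=2^{1-d_i}$, and let $x_i$ be the value of $x$ after run $i$. Then $|x_i-y_i|\le9\mu$ and $|x_i-y_{i+1}|\le9\mu$. Take the last $i$ with $y_i\ne y_r$. As $y_i$ and $y_{i+1}=y_r$ are distinct powers of $2$, we have $y_r/2\le|y_i-y_{i+1}|\le18\mu$. Hence $x_r\le45\mu$.
\end{proof}

\noindent{\bf Proof of 1).} Let $g(p)=(p(\mathsf m_0)p(\mathsf m_1))^2-p(\mathsf c_0)$, and let $\kappa>0$ be the announced value. We check that $g(p_n)\le\kappa+128\mu^2$ on every history.
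\begin{itemize}
\item If there is no test, $g(p_n)=0$. If there is a test and the last action is a wait, then $g(p_n)\le(\omega_n^2/16)^2-\omega_n/4\le0$.
\item If the history consists of runs of the same length $d$, then $d$ divides $n$ and $g(p_n)=4^{-d-3}(1-2^{1-d})^2$. This is $0$ for $d=1$ and is decreasing for $d\ge2$, so it is at most $\kappa$.
\item If it consists of runs of unequal lengths and $\mu\le1/100$, Lemma \ref{runs} gives $g(p_n)\le(45\mu/4)^2\le128\mu^2$. If instead $\mu>1/100$, then $g(p_n)\le1/256\le128\mu^2$.
\end{itemize}
By \eqref{doob}, $\E f(p_n)\le\kappa$. Equality holds when the length of every run is the least prime factor of $n$.

\medskip\noindent{\bf Proof of 2).} One implication is Theorem \ref{main}. Suppose that $R_{n_j}(p_0)$ converges. Fix $d\ge1$, and $i\in\{0,\dots,d-1\}$ such that $n_j\equiv i\pmod d$ infinitely often. Runs of length $d$ followed by $i$ waits lead surely to $\bar p=[\frac12,2^{1-d},2^{-i}]$. So the limit set contains $\delta_{\bar p}$.

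Consequently there are pure strategies, one for each $j$, with $\E\|p_{n_j}-\bar p\|\to0$. By \eqref{doob} we can choose histories of length $n_j$ and positive probability along which $\mu+\|p_{n_j}-\bar p\|\to0$. For large $j$ such a history contains a test and ends with exactly $i$ waits. Its final $x$ tends to $2^{1-d}$. By Lemma \ref{runs} all its runs have the same length, which must be $d$. Hence $n_j\equiv i\pmod d$ for all large $j$. \qed

\subsection{Proof of Theorem \ref{hmm}}

Let $N=\lcm(1,\dots,|K|)$, and repeat Section \ref{proofmain} with $U=T^N$. It suffices to prove that the least period $d$ of $c$ divides $N$. Indeed we then get $\Delta=c(0)-c(N)=0$, so $T^N=\mathrm{id}$ on $\Omega$, and Lemma \ref{iso} concludes. There is only one strategy, so by Step 5,
\begin{equation}\label{div}
d\text{ divides }|w|\text{ whenever }y\in F\text{ and }y\cdot w\text{ have the same list of blocks.}
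\end{equation}

Let $K'$ be the union of the supports of the beliefs occurring in $F$; the chain cannot leave $K'$. To a non empty word $w$ associate the relation $[w]=\{(k,k'):M_w(k,k')>0\}$ on $K'$. Together with the empty relation $0$, these relations form a finite semigroup $\mathcal S$. We write $Bg$ for the image of a set $B$ under a relation $g$. By \eqref{nolearn}, $B_i(y\cdot w)=B_i(y)[w]$.

We have $[w]\ne0$ if and only if $y\cdot w$ is defined for some $y\in F$. So by Lemma \ref{minimal}, for each $g\ne0$ there is $g'\in\mathcal S$ with $gg'g\ne0$. A minimal nonzero ideal of $\mathcal S$ therefore has nonzero square. In a finite semigroup, such an ideal contains an idempotent $e\ne0$ for which $H=e\mathcal Se\setminus\{0\}$ is a group (Clifford and Preston 1961, Sections 2.5 and 2.7). Fix a word $v$ with $[v]=e$. If $[w]=e$ and $y\cdot v$ is defined, then $y\cdot vw$ is defined and has the same blocks as $y\cdot v$. By \eqref{div}, $d$ divides the length of every word $w$ with $[w]=e$.

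Among the states $k$ with $(k,k)\in e$, call $k$ and $k'$ equivalent if $(k,k')$ and $(k',k)$ belong to $e$. Let $k_1,\dots,k_m$ represent the classes, and put $o=\lcm(1,\dots,m)$. Since $e=e^n$ for all $n$, each pair in $e$ is joined through some $k_i$. Hence every set $Be$ is a union of sets $\{k_i\}e$. An element $g\in H$ acts bijectively on the family of sets $Be$ and preserves unions. So it permutes the non empty members which are not unions of smaller members, and there are at most $m$ of these. Thus $g^o$ fixes every $Be$, which means that $g^o=e$.

Let $d_0$ be the greatest common divisor of the lengths of the paths of the chain which start and end in $\{k_1,\dots,k_m\}$. If such a path emits the word $w$, then $[vwv]\in H$, so $d$ divides $o(2|v|+|w|)$, and hence $o|w|$. Therefore $d$ divides $od_0$.

For each $i$ choose a path $k_i(0),\dots,k_i(|v|)$ from $k_i$ to itself which emits $v$. Note that $d_0$ divides $|v|$. Suppose $k_i(t)=k_j(t')$ with $0\le t,t'<d_0$. Splicing gives a path from $k_i$ to $k_j$ of length $|v|+t-t'$, so $t=t'$. Splicing then shows that $(k_i,k_j)$ and $(k_j,k_i)$ belong to $e$, so $i=j$. Hence $md_0\le|K|$, and $od_0=\lcm(d_0,2d_0,\dots,md_0)$ divides $N$. \qed

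\subsection{Proof of Theorem \ref{rot}}

Let $S=\{1,2,3,4\}$ and $K=S\cup\{*\}$. To a sequence $(\epsilon_j)_{j\ge1}$ in $\{0,1\}^3$ associate the probability $\gamma$ on $S$ whose first three coordinates are $\frac12\sum_j(2/5)^j\epsilon_j$, and the angle
$$\vartheta(\gamma)=\sum_j8^{-j}(4\epsilon^1_j+2\epsilon^2_j+\epsilon^3_j)\in\R/\Z .$$
These probabilities form a compact set $G$. If two sequences first differ at index $j$, then the probabilities are at distance at least $\frac16(2/5)^j$, and the angles are at distance at most $8^{1-j}$. So $\vartheta$ is a well defined map from $G$ onto $\R/\Z$. Writing $|\cdot|$ for the distance to $0$ in $\R/\Z$, we have
\begin{equation}\label{flat}
|\vartheta(\gamma)-\vartheta(\beta)|\le288\,\|\gamma-\beta\|^2 .
\end{equation}

Let $A=\{(\beta,\gamma)\in G^2:\vartheta(\gamma)=\vartheta(\beta)+\alpha\}$. Under the action $(\beta,\gamma)$, the state $*$ stays put and emits a signal with law $\beta$. A state $k\in S$ emits the signal $k$ and moves to a state drawn from $\gamma$. Take $p_0=\frac12\delta_*+\frac12\gamma_0$ with $\vartheta(\gamma_0)=0$.

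If the successive actions are $(\beta_t,\gamma_{t+1})$, $t\ge0$, then $p_t=(1-\omega_t)\delta_*+\omega_t\gamma_t$, where $(\omega_t)$ is a martingale. By Bayes' rule, the conditional expectation of $|\omega_{t+1}-\omega_t|$ given the past is $\omega_t(1-\omega_t)\|\gamma_t-\beta_t\|$. With $\eta=\E(\omega_n-\frac12)^2$, orthogonality of the increments gives
$$\E\sum_{t<n}\omega_t^2(1-\omega_t)^2\|\gamma_t-\beta_t\|^2\le\eta .$$
Outside an event of probability at most $16\eta$, the martingale stays in $[\frac14,\frac34]$ up to date $n$. Moreover $\vartheta(\gamma_n)-n\alpha=\sum_{t<n}(\vartheta(\beta_t)-\vartheta(\gamma_t))$. So \eqref{flat} yields, for every pure strategy,
\begin{equation}\label{drift}
\E|\vartheta(\gamma_n)-n\alpha|\le\big(288\,(16/3)^2+16\big)\,\E(\omega_n-\tfrac12)^2 .
\end{equation}

Choosing $\beta_t=\gamma_t$ at each stage shows that every $R_n(p_0)$ contains the Dirac mass at some $\frac12\delta_*+\frac12\gamma$ with $\gamma\in G$. If $R_{n_j}(p_0)$ converges, its limit contains such a Dirac mass too. There are then pure strategies under which $\omega_{n_j}\to\frac12$ and $\gamma_{n_j}\to\gamma$ in probability. By \eqref{drift}, $n_j\alpha\to\vartheta(\gamma)$. \qed

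\section{Values in partial observation and games}

\subsection{Convex and concave payoffs}

In this section $A$ and $S$ are arbitrary. Put
$$L=(|K|+1)^{|K|},\qquad N_K=\lcm(1,\dots,L).$$
We have not tried to make $N_K$ as small as possible.

\begin{thm}\label{convex}
Let $C$ be either the set of convex functions in $D_1$ or the set of concave functions in $D_1$, and assume that $TC\subset C$. Then $T^nf(p)$ converges along each residue class modulo $N_K$, uniformly in $f\in C$ and $p\in X$.
\end{thm}

The assumption $TC\subset C$ always holds in the convex case. The proof is given in Section \ref{proofconvex}.

An \emph{evaluation} is a probability $\theta$ on the stages $1,2,\dots$. We write $\theta[n]$ for $\theta$ delayed by $n$ stages: $\theta[n]_t=0$ for $t\le n$, and $\theta[n]_{n+t}=\theta_t$. The evaluation need not be patient; it may for instance be a Dirac mass.

\subsection{POMDPs with finitely many states}

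Add a stage payoff $g:K\times A\to[0,1]$. Let $v_\theta(p)$ be the supremum over strategies of the expected $\theta$-weighted sum of the payoffs.

\begin{cor}\label{pomdp}
In a POMDP with finitely many states, $v_{\theta[n]}(p)$ converges as $n\to\infty$ along each residue class modulo $N_K$, uniformly in $\theta$ and $p$.
\end{cor}

\begin{proof}
The function $v_\theta$ is a supremum of linear forms with coefficients in $[0,1]$. So it is convex and belongs to $D_1$. Moreover $v_{\theta[n]}=T^nv_\theta$.
\end{proof}

This applies in particular to the POMDPs of Theorems \ref{prime} and \ref{rot}. Their lack of periodicity cannot be detected by a decision maker who benefits from information.

\subsection{Repeated games with an informed controller}

Consider a zero-sum repeated game with finite sets of states $K$, of actions $I$ and $J$, and of signals, with payoff $g:K\times I\times J\to[0,1]$ and initial distribution $\pi$. Player 1 is an \emph{informed controller} if two conditions hold. His signal always reveals the state and the signal $d\in D$ of player 2. The joint law $\bar q(k,i)$ of the next state and of the signal of player 2 does not depend on the action of player 2. Let $v_\theta(\pi)$ be the value for the evaluation $\theta$.

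\begin{cor}\label{game}
In a repeated game with an informed controller, $v_{\theta[n]}(\pi)$ converges as $n\to\infty$ along each residue class modulo $N_K$, uniformly in $\theta$.
\end{cor}

\begin{proof}
Put $A=\Delta(I)^K$, $S=D$ and $M^a_d(k,k')=\sum_ia^k(i)\bar q(k,i)(k',d)$. Let $\hat v_\theta$ be the $\theta$-value of the associated decision process on $X$ with stage payoff
$$r(p,a)=\min_{j\in J}\sum_{k,i}p(k)a^k(i)g(k,i,j).$$
By Renault (2012) and Renault and Venel (2012, Section 4.2), $v_\theta(\pi)$ is the expectation of $\hat v_\theta$ at the initial belief of player 2. For this process $\hat v_{\theta[n]}=T^n\hat v_\theta$.

Use the variables $\nu(k,i)=p(k)a^k(i)$, which range over the probabilities on $K\times I$ with marginal $p$. Then $pM^a_d$ is linear in $\nu$ and $r(p,a)$ is concave in $\nu$. So if $f\in D_1$ is concave and $t\in[0,1]$, the function
$$p\longmapsto\max_a\Big(t\,r(p,a)+(1-t)\sum_df(pM^a_d)\Big)$$
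is concave. It belongs to $D_1$ by \eqref{contr}, since $r(\cdot,a)\in D_1$. Taking $t=0$ shows that $T$ preserves the concave functions of $D_1$. By induction $\hat v_\theta$ is such a function when $\theta$ has finite support, and by uniform approximation for every $\theta$. Theorem \ref{convex} applies.
\end{proof}

\begin{rem}
It is not enough that the controller be as well informed as his opponent. The functions $p\mapsto\mathrm{Val}(\sum_kp(k)G^k)$, where $(G^k)$ ranges over families of finite real matrices, form an algebra containing the affine functions (Mertens, Sorin and Zamir 2015, Chapter VI). Choose $(G^k)$ representing the polynomial $f$ of Theorem \ref{prime}. In Example \ref{seven}, let player 1 also choose a row and player 2 a column at each stage, with payoff given by $G^k$. Actions and signals are public, and payoffs are not observed. This is a finite game controlled by player 1. When only stage $n+1$ counts, its value is $T^nf(p_0)$, which is not asymptotically periodic.
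\end{rem}

\subsection{Proof of Theorem \ref{convex}}\label{proofconvex}

Let $\Omega=\bigcap_nT^nC$ and $N=N_K$. We show that $T^N\varphi\ge\varphi$ and $T^{-N}\varphi\ge\varphi$ for all $\varphi\in\Omega$. Then $T^N=\mathrm{id}$ on $\Omega$, and Lemma \ref{iso} concludes.

Fix $\varphi\in\Omega$, $p\in X$ and $\varepsilon>0$. Consider a pure strategy which at each date $n\geq 0$ chooses an action that is $\varepsilon2^{-n-1}$-optimal in
$$T^{-n}\varphi(p_n)=\sup_a\sum_sT^{-n-1}\varphi(p_nM^a_s).$$
We keep only the signals with $M^a_s\neq0$, so each history has finitely many continuations. For each $h\in\Z$, the process $W^h_n=T^{h-n}\varphi(p_n)$ is a bounded supermartingale. Its almost sure limit $c(h)$ satisfies
$$\E c(0)\ge\varphi(p)-\varepsilon,\qquad\E c(h)\le T^h\varphi(p).$$
It is therefore enough to prove that, almost surely, $c$ has a period between $1$ and $L$.

\medskip\noindent{\bf Step 1: supporting linear forms.}
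For $f\in C$, let $Z(f)$ be the set of columns $z\in[-1,1]^K$ such that $xz\le f(x)$ for all $x\ge0$ in the convex case, and $xz\ge f(x)$ for all $x\ge0$ in the concave case. This set is convex and compact. For each $x$, some $z\in Z(f)$ satisfies $xz=f(x)$: take a limit of gradients of $f$ at interior points tending to $x$.

Fix $h\in\Z$ and $m\ge0$. We construct $z_n\in Z(T^{h-n}\varphi)$ for $n\ge m$, depending on the first $n$ signals, such that
\begin{equation}\label{super}
z_n\ge\sum_sM^a_s\,z_{n+1}^{(s)},\qquad\E\,|p_nz_n-W^h_n|\le\E W^h_m-\E c(h).
\end{equation}
Here $a$ is the current action and $z_{n+1}^{(s)}$ is the value of $z_{n+1}$ after the signal $s$. The first inequality says that $z_n(k_n)$ is a supermartingale for the filtration of states and signals. Note that $\E z_n(k_n)=\E\,p_nz_n$.

\emph{Concave case.} Choose $z_m$ with $p_mz_m=W^h_m$. Given $z_n$, put $f=T^{h-n-1}\varphi$. For all $x\in X$,
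$$xz_n\ge\sum_sf(xM^a_s)=\min_{z^{(s)}\in Z(f)}\ x\sum_sM^a_sz^{(s)} .$$
The minmax theorem provides vectors $z^{(s)}_{n+1}\in Z(f)$ satisfying the first inequality of \eqref{super}. The second follows from $p_nz_n\ge W^h_n$, $\E\,p_nz_n\le\E W^h_m$ and $\E W^h_n\ge\E c(h)$.

\emph{Convex case.} For a horizon $n'$, choose $z_{n'}\in Z(T^{h-n'}\varphi)$ with $p_{n'}z_{n'}=W^h_{n'}$; the choice is arbitrary after histories of probability zero. Define $z_n=\sum_sM^a_sz^{(s)}_{n+1}$ backwards. Then $z_n\in Z(T^{h-n}\varphi)$ and $\E\,p_nz_n=\E W^h_{n'}\ge\E c(h)$. Let $n'\to\infty$ along a subsequence such that the vectors converge at every history. The limit satisfies \eqref{super}, because $p_nz_n\le W^h_n$ and $\E W^h_n\le\E W^h_m$.

\medskip\noindent{\bf Step 2: the law of the labels converges.}
Write $z^{h,m}_n$ for this process, and put $z^{h,m}_n=0$ for $n<m$. The \emph{label} of state $k$ at date $n$ is
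$$\zeta_n(k)=\big(z^{h,m}_n(k)\big)_{h,m}\in[-1,1]^{\Z\times\N}.$$
By supermartingale convergence, $\zeta_n(k_n)$ converges almost surely in this compact metrizable space. Its conditional law given the first $n$ signals is $\lambda_n=\sum_kp_n(k)\delta_{\zeta_n(k)}$.

If uniformly bounded random variables $\xi_n$ converge almost surely and $(\mathcal F_n)$ is a filtration, then $\E[\xi_n|\mathcal F_n]$ converges almost surely (Blackwell and Dubins 1962). Applying this to a countable dense set of test functions, we see that $\lambda_n$ converges almost surely to some $\lambda$. Let $b(h,m)=\lim_np_nz^{h,m}_n$ be the mean of the coordinate $(h,m)$ under $\lambda$. By \eqref{super}, $\E|b(h,m)-c(h)|\to0$ as $m\to\infty$. So almost surely
\begin{equation}\label{tight}
\inf_m|b(h,m)-c(h)|=0\quad\text{for all }h\in\Z .
\end{equation}

\medskip\noindent{\bf Step 3: a labelled support is repeated.}
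Fix a sequence of signals for which the above limits exist and \eqref{tight} holds. Along a subsequence of dates $n$, we have $T^{-n}\varphi\to\psi\in\Omega$ and $(p_{n+j},\zeta_{n+j})\to(\pi_j,\bar\zeta_j)$ for $j=0,\dots,L$. Denote the coordinates of $\bar\zeta_j$ by $\bar z^{h,m}_j$. In the limit,
$$T^{h-j}\psi(\pi_j)=c(h),\qquad\bar z^{h,m}_j\in Z(T^{h-j}\psi),\qquad\sum_k\pi_j(k)\delta_{\bar\zeta_j(k)}=\lambda .$$
So $\lambda$ is carried by at most $|K|$ atoms. The restriction of $\bar\zeta_j$ to $\supp\pi_j$ is a partial map from $K$ to these atoms, and there are at most $L$ such maps. Two distinct indices $i,j\in\{0,\dots,L\}$ give the same one. For all $h$ and $m$ we then have
$$\pi_j\bar z^{h,m}_i=\pi_j\bar z^{h,m}_j=b(h,m),\qquad T^{h-i}\psi(\pi_j)=c(h+j-i).$$
In the convex case it follows that $c(h+j-i)\ge b(h,m)$, and hence $c(h+j-i)\ge c(h)$ by \eqref{tight}. In the concave case both inequalities are reversed. The same holds with $i$ and $j$ exchanged. In either case $c$ has period $|j-i|\le L$. \qed

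\section{References}
\begingroup\small\parindent0pt\parskip4pt

Akian, M. and S. Gaubert (2003): Spectral theorem for convex monotone homogeneous maps, and ergodic control. Nonlinear Analysis, 52, 637--679.

Araya-L\'opez, M., O. Buffet, V. Thomas and F. Charpillet (2010): A POMDP extension with belief-dependent rewards. Advances in Neural Information Processing Systems, 23.

Blackwell, D. (1945): Finite non-homogeneous chains. Annals of Mathematics, 46, 594--599.

Blackwell, D. and L. Dubins (1962): Merging of opinions with increasing information. Annals of Mathematical Statistics, 33, 882--886.

Blackwell, D. and L. Koopmans (1957): On the identifiability problem for functions of finite Markov chains. Annals of Mathematical Statistics, 28, 1011--1015.

Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119.

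Chigansky, P. and R. van Handel (2010): A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. Annals of Applied Probability, 20, 2318--2345.

Clifford, A.H. and G.B. Preston (1961): The Algebraic Theory of Semigroups, Vol.~I. American Mathematical Society.

Freivalds, R. (1981): Probabilistic two-way machines. Lecture Notes in Computer Science, 118, 33--45.

Freudenthal, H. and W. Hurewicz (1936): Dehnungen, Verk\"urzungen, Isometrien. Fundamenta Mathematicae, 26, 120--122.

Kaijser, T. (2011): On Markov chains induced by partitioned transition probability matrices. Acta Mathematica Sinica, 27, 441--476.

Kochman, F. and J. Reeds (2006): A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains. Annals of Applied Probability, 16, 1805--1815.

Mertens, J.-F., S. Sorin and S. Zamir (2015): Repeated Games. Cambridge University Press.

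Nussbaum, R.D. (1990): Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. Differential and Integral Equations, 3, 523--540.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330.

Renault, J. (2012): The value of repeated games with an informed controller. Mathematics of Operations Research, 37, 154--179.

Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term values in Markov Decision Processes and Repeated Games. arXiv:1202.6259.

Rosenberg, D., E. Solan and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

Schweitzer, P.J. and A. Federgruen (1977): The asymptotic behavior of undiscounted value iteration in Markov decision problems. Mathematics of Operations Research, 2, 360--381.

Sine, R. (1990): A nonlinear Perron--Frobenius theorem. Proceedings of the American Mathematical Society, 109, 331--336.

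Sonin, I.M. (2008): The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections, 4, 1--15.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

Whitney, H. (1935): A function not constant on a connected set of critical points. Duke Mathematical Journal, 1, 514--517.

\endgroup
\end{document}
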